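# MULTI-WAY SEARCH TREES WITH FULL PAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-way search tree of least expected cost, stored one node to a page, may leave most of its pages nearly empty. We ask what happens when the pages must be filled. There are $N$ keys, with arbitrary nonnegative key and missing-key weights, and the page capacity is $m\le N$. We show that the monotonicity of optimal roots, which fails for unrestricted multi-way trees, holds for trees with full pages when keys are added $m$ at a time. As a result, the cheapest tree with at most one unfilled page can be constructed in time $O(N^2/m)$. We also determine the price of saving storage. For fixed $m\ge2$, limiting the tree to $\lceil N/m\rceil+s$ pages raises the optimal expected number of page accesses, for the worst weights, by $(\frac12+o(1))\log_{m+1}\log_{m+1}(N/(s+1))$ as $N/(s+1)\to\infty$.

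**Key words.** optimal weighted search trees, dynamic programming, monotonicity, time-space trade-off

## 1. Introduction

Gotlieb [4] constructs an optimal search tree on $N$ weighted keys, with at most $m$ keys to a page, in time $O(N^3\log m)$. He shows that Knuth's monotonicity property [10], which would save a factor of $N$, holds when the missing-key weights vanish and fails in general. He also remarks that an unfilled page of an optimal tree need have no pages below it. Such pages can nevertheless account for most of the storage: every optimal tree may need more than $N/2$ pages, although $\lceil N/m\rceil$ would hold the keys.

In this paper we ask what is gained and what is lost by insisting on full pages. The gain is that monotonicity returns, for all weights. Section 2 states the problem and the results. Section 3 uses monotonicity to find the best tree with full pages in time $O(N^2/m)$, and § 4 extends the method to one unfilled page, which is needed when $m$ does not divide $N$. Monotonicity itself is proved in § 5. The loss, measured in expected page accesses, is small but unbounded. Sections 6 and 7 give upper and lower bounds on its worst case, for any number of spare pages, with the same leading term.

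The unrestricted problem was also studied by Vaishnavi, Kriegel and Wood [15], and for code trees by Itai [8]. Gotlieb and Wood [5] show how badly monotonicity can fail, and Yao [16] derives the known positive cases from a quadrangle inequality. Morgenthaler and Hu [12] consider ternary code trees, including full ones, but leave the running time of their method open. We know of no earlier quadratic algorithm for full trees with $m\ge2$; the recent subcubic algorithm for the general $(\min,+)$ product [1] is far from quadratic.

Earlier comparisons of storage and search cost found constant penalties. Rosenberg and Snyder [13] show that, for equally likely keys, a B-tree with the fewest nodes costs at most one access more than the best B-tree. Gil and Itai [2] pack a tree of fixed shape into the fewest pages at an additional cost of $1/2$, in a model where unrelated nodes may share a page. For code trees a constant penalty follows from the minimax bound of Kirkpatrick and Klawe [9]. Szwarcfiter [14] minimizes storage and search cost as separate objectives, for keys of varying size. Our lower bound shows that no constant suffices for weighted search trees.

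## 2. The problem

The keys are $K_1<\cdots<K_N$, and $K_i$ has weight $p_i\ge0$. Leaf $j$, for $0\le j\le N$, represents the missing keys between $K_j$ and $K_{j+1}$ and has weight $q_j\ge0$. As in [4], $\langle i,j\rangle$ denotes the leaves $i,\dots,j$ together with the keys between them, and $w(i,j)$ is their total weight. Throughout, $t=m+1$, and congruences are modulo $m$.

Each internal node of a search tree is a *page*. It holds $k$ keys, where $1\le k\le m$, and has $k+1$ subtrees. The *depth* of a key or leaf is the number of pages on the path to it, and the cost of the tree is

$$\sum_i p_i\operatorname{depth}(K_i)+\sum_j q_j\operatorname{depth}(\text{leaf } j).$$

If the nonexistent keys $K_0$ and $K_{N+1}$ are given depth zero, then

$$\operatorname{depth}(\text{leaf }j)=\max\{\operatorname{depth}(K_j),\operatorname{depth}(K_{j+1})\}.\tag{1}$$

A tree is *full* if every page holds $m$ keys; a single leaf counts as full. A tree is *packed* if at most one page is unfilled. A packed tree has the least possible number of pages, $\lceil N/m\rceil$. When $m$ divides $N$, the full trees, the packed trees and the trees with fewest pages are the same.

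An optimal tree can be far from packed. Take $t^h-1$ keys of weight one, put one key of weight zero in each of the $t^h$ gaps around them, and let the $q$'s vanish. In every optimal tree the keys of weight one fill the first $h$ levels, and each of the others has a page to itself.

Our first result counts an addition, subtraction or comparison of weights as one step.

**THEOREM 1.** *For $1\le m\le N$ and arbitrary nonnegative weights, a packed tree of least cost can be constructed in $O(N^2/m)$ time and storage.*

To measure what is lost, let the weights sum to one, so that cost is the expected number of page accesses. Subtract the least cost of any tree from the least cost of a tree with at most $\lceil N/m\rceil+s$ pages. Let $D(N,m,s)$ be the supremum of this difference over all such weights.

**THEOREM 2.** *Let $m\ge2$, let $s$ be an integer with $0\le s<N$, and put*

$$R=\frac N{s+1},\qquad \mu=\log_t(1+\log_tR).$$

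*Then*

$$\frac\mu2-4\log_t(1+\mu)-8\ \le\ D(N,m,s)\ \le\ \frac\mu2+4.$$

*The lower bound holds even if all the $q$'s are required to be zero.*

Thus, for fixed $m\ge2$, the worst-case price of using the fewest pages is asymptotic to $\frac12\log_t\log_tN$. It stays bounded exactly when $s+1=\Omega(N)$.

## 3. A dynamic programming solution

In this section we construct optimal full trees.

For $0\le k\le m$, a *$k$-row* on $\langle i,j\rangle$ consists of $k$ *root keys* and a tree on each of the $k+1$ ranges that they separate. Its cost is the sum of the costs of these trees. A $0$-row is a tree. For $k\ge1$, a $k$-row is a $k$-rooted tree in the sense of [4], without the charge for the root page.

A row is *full* if all its trees are full. A full $k$-row on $\langle i,j\rangle$ exists exactly when $j-i\ge k$ and $j-i\equiv k$. In that case let $F_k(i,j)$ be its least cost. Then

$$F_0(i,i)=0,\qquad F_0(i,j)=w(i,j)+F_m(i,j)\quad(j>i).\tag{2}$$

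For any $u,v\ge0$ with $u+v=k-1$, splitting at the $(u+1)$st root key gives

$$F_k(i,j)=\min_h\{F_u(i,h-1)+F_v(h,j)\}.\tag{3}$$

The *candidates* $h$ in (3) are those with $i+u+1\le h\le j-v$ and $h\equiv i+u+1$.

Fix $k$ and $u$, and let $r(i,j)$ be the largest candidate attaining the minimum. Two facts are proved in § 5.

1) Whenever $i\le i'$, $j\le j'$ and all four terms are defined,

$$F_k(i,j)+F_k(i',j')\le F_k(i,j')+F_k(i',j).\tag{4}$$

2) Whenever $j-i\ge k+m$ and $j-i\equiv k$,

$$r(i,j-m)\le r(i,j)\le r(i+m,j).\tag{5}$$

Only a few of the values $F_k(i,j)$ need be computed. Let *table $(a,k)$* consist of those with $i\equiv a$. It has $O(N^2/m^2)$ entries. In a full tree, the indices of the keys on a page run through all residues modulo $m$. We may therefore fix a residue $\alpha$ and split every page at its key of that residue. This leads to the following choices of $u$.

| Table | Choice of $u$ | Tables used in (3) |
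|---|---|---|
| $(a,m)$, any $a$ | $(\alpha-1-a)\bmod m$ | $(\alpha-1-u,\,u)$ and $(\alpha,\,m-1-u)$ |
| $(\alpha,k)$, $0<k<m$ | $k-1$ | $(\alpha,\,k-1)$ and $(\alpha+k,\,0)$ |
| $(\alpha-1-k,\,k)$, $0<k<m$ | $0$ | $(\alpha-1-k,\,0)$ and $(\alpha-k,\,k-1)$ |

If a table is listed twice, either choice will do. Let $\mathcal S_\alpha$ consist of the tables in the first column and all the tables $(a,0)$. It has fewer than $4m$ members, and (2) and (3) never lead outside it. This sharing of prefixes and suffixes is familiar from sliding-window computations [6]. Here it takes the place of the addition chains of [4].

We compute the entries of $\mathcal S_\alpha$ in order of increasing $j-i$, with $F_m(i,j)$ before $F_0(i,j)$, and obtain $w(i,j)$ from prefix sums. When $j-i=k$, (3) has one candidate. Otherwise (5) leaves

$$1+\frac{r(i+m,j)-r(i,j-m)}m$$

candidates. Along a diagonal of a table, $j-i$ is fixed and $i$ increases in steps of $m$, so these counts telescope to $O(N/m)$. Each table has $O(N/m)$ diagonals. The total time and storage are therefore $O(N^2/m)$, and the tree is recovered from the recorded minimizers. This proves Theorem 1 when $m$ divides $N$.

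## 4. A refinement

Suppose now that $\sigma=N\bmod m$ is positive. A packed tree then has one *short* page, which holds $\sigma$ keys.

We may assume that all sons of the short page are leaves. If some son is a page, move its first $m-\sigma$ keys, with the subtrees to their left, up into the short page. No depth increases, and the son becomes the short page. Repetition ends because the number of pages below the short page decreases.

Let $G_k(i,j)$ be the least cost of a $k$-row with one such short page and all other pages full. It is defined when $j-i\ge k+\sigma$ and $j-i\equiv k+\sigma$. We have

$$G_0(i,i+\sigma)=w(i,i+\sigma),\qquad G_0(i,j)=w(i,j)+G_m(i,j)\quad(j-i>\sigma).$$

For $u+v=k-1$, the value $G_k(i,j)$ is the smaller of

$$\min_h\{G_u(i,h-1)+F_v(h,j)\}\quad\text{and}\quad\min_h\{F_u(i,h-1)+G_v(h,j)\},\tag{6}$$

where each minimum is over the $h$ for which its terms are defined.

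We compute $G$ on the tables of $\mathcal S_0$, choosing $u$ as before. The $G$-terms of (6) then lie in $\mathcal S_0$. The $F$-terms lie in $\mathcal S_\sigma$ for the first minimum and in $\mathcal S_0$ for the second. All these $F$-terms are computed in advance by § 3.

No monotonicity is claimed for $G$. It is enough that one term of each sum in (6) satisfies (4), because of the following result of Larmore and Schieber [11].

> Let $M(x,y)$, $0\le x\le y<n$, satisfy $M(x,y)+M(x',y')\le M(x,y')+M(x',y)$ for $x\le x'\le y\le y'$. The column minima and their locations can be reported from left to right in $O(n)$ steps in all, without reading an entry of row $x$ before the minima of all columns $y<x$ have been reported.

For the first minimum in (6), fix the table and $i$, and put

$$h=i+u+\sigma+1+xm,\qquad j=i+k+\sigma+ym.$$

For the second, fix the table and $j$, and put

$$h=j-v-\sigma-xm,\qquad i=j-k-\sigma-ym.$$

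In either case let $M(x,y)$ be the sum being minimized. It is defined for $0\le x\le y$, and its $G$-term depends only on $x$. Hence (4) gives the required inequality.

Run a separate copy of the algorithm of [11] for each of these matrices, suspending it after each report. Compute the entries of $G$ in order of increasing $j-i$, with $G_m$ before $G_0$. Each copy is then asked for its columns from left to right. While working on column $y$ it reads only rows $x\le y$, whose $G$-terms belong to shorter ranges and are already known.

There are $O(N)$ matrices, each of order $O(N/m)$. The whole computation, ending with $G_0(0,N)$, takes $O(N^2/m)$ time and storage. This completes the proof of Theorem 1, subject to (4) and (5).

## 5. Proof of monotonicity property when pages are full

Adding keys $m$ at a time does not by itself restore monotonicity. Let $m=2$ and let the $p$'s vanish. For $q=(2,2,0,0,3)$ the unrestricted optimum is $9$, and the rightmost root key must be $K_4$. For $q=(2,2,0,0,3,0,0)$ it is $10$, and the rightmost root key must be $K_2$. What fullness provides is a congruence, which we now describe.

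**DEFINITION 1.** Let $x=a/t^d$, with $a$ and $d\ge0$ integers. The *order* of $x$ is the least $d$ for which $x$ can be so written. Its *residue* is $\rho(x)=a\bmod m$. Since $t\equiv1$, the residue is well defined and additive, and $\rho(tx)=\rho(x)$.

**DEFINITION 2.** The root of a tree *occupies* $[0,1]$. If a page with $k$ keys occupies $[y,y+L]$, its $e$th key has *position* $y+eL/t$. Its sons occupy the intervals $[y+eL/t,\ y+(e+1)L/t]$ for $0\le e\le k$.

Intervals are used in this way for alphabetic codes [3], and the residue is a standard invariant in the study of the Higman–Thompson groups [7].

The position of a key of depth $d$ has order $d$. In a full tree the leaves tile $[0,1]$, and the length of each has residue $1$. Hence, for a full tree on $\langle i,j\rangle$,

$$\rho(\text{left end of leaf }g)\equiv g-i.\tag{7}$$

For $g>i$, this left end is the position of $K_g$. We lay out a $k$-row on $[0,k+1]$, giving each tree a unit interval and placing the root keys at $1,\dots,k$. Then (7) holds for full rows as well.

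*Proof outline.* Given full rows on two nested ranges, we find a leaf of the inner row that occupies the same interval as a subtree of the outer row containing that leaf. By (7), this subtree can be cut into two full trees (Lemma 1). Exchanging the right-hand parts of the rows gives (4), from which (5) follows.

**LEMMA 1.** *Let $T$ be a tree on $\langle a,b\rangle$, and let $a\le g\le b$. There are trees $T^-$ on $\langle a,g\rangle$ and $T^+$ on $\langle g,b\rangle$ in which no key or leaf is deeper than in $T$. If $T$ is full, they are packed. If also $g\equiv a$, they are full, and the depths of leaf $g$ in them add up to its depth in $T$.*

*Proof.* Suppose the path to leaf $g$ has $d$ pages, and that these hold $u$ keys to the left of the leaf and $u'$ to its right. List the $u$ keys in increasing order, each with the subtree immediately to its left. They account for everything to the left of leaf $g$.

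Put these keys $m$ to a page, the last page taking any remainder. Make each page the rightmost son of the preceding one, and end the chain with leaf $g$. This is $T^-$. The $e$th key now has depth $\lceil e/m\rceil$. Its depth in $T$ was at least this, since the list proceeds down the path and no page holds more than $m$ keys. Leaf $g$ has depth $\lceil u/m\rceil\le d$. Construct $T^+$ symmetrically.

If $T$ is full, so are the subtrees that were moved. Therefore $T^-$ and $T^+$ are packed, $u\equiv g-a$, and $u+u'=dm$. If also $g\equiv a$, both trees are full, and $u/m+u'/m=d$. $\square$

**THEOREM 3.** *For arbitrary nonnegative weights and $0\le k\le m$, inequality (4) holds whenever $i\le i'$, $j\le j'$ and its four terms are defined.*

*Proof.* Since the terms are defined, $i\equiv i'$ and $i'\le j$. Let $A$ and $B$ be optimal full $k$-rows on $\langle i,j'\rangle$ and $\langle i',j\rangle$. Write $A_g$ and $B_g$ for the intervals occupied by leaf $g$.

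Let $g$ be the least index in $[i',j]$ such that the right end of $A_g$ is at most that of $B_g$. It exists because $B_j$ ends at $k+1$. The left end of $A_g$ is at least that of $B_g$, by minimality if $g>i'$, and because $B_{i'}$ starts at $0$ otherwise. Thus $A_g\subseteq B_g$.

The interval $B_g$ has the form $[zt^{-d},(z+1)t^{-d}]$, where $z$ is an integer and $d\ge0$ is the depth of leaf $g$ within its tree of $B$. Every interval of this form containing $A_g$ is occupied by a node on the path to leaf $g$ in $A$. So $B_g$ is occupied in $A$ by a subtree $T$, possibly a single leaf, on some range $\langle a,b\rangle$ with $a\le g\le b$.

Apply (7) to the left end of this interval in both rows. It gives $a-i\equiv g-i'$, so $a\equiv g$. Lemma 1 now cuts $T$ into full trees $T^-$ and $T^+$.

The path to $T$ in $A$ and the path to leaf $g$ in $B$ take the same branch at every step. Form a new row by taking the keys and subtrees to the left of this path from $A$, those to its right from $B$, and putting $T^-$ at its end. This is a full $k$-row on $\langle i,j\rangle$. Taking the left side from $B$, the right side from $A$, and $T^+$ at the end gives a full $k$-row on $\langle i',j'\rangle$.

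Apart from leaf $g$, each occurrence of a key or leaf in $A$ or $B$ reappears once, at no greater depth. Let leaf $g$ have depths $d^-$ and $d^+$ in $T^-$ and $T^+$. Its two new depths sum to $(d+d^-)+(d+d^+)$. By Lemma 1, its two old depths sum to $(d+d^-+d^+)+d$, which is the same. Hence the total cost has not increased. $\square$

**THEOREM 4.** *For arbitrary nonnegative weights, $1\le k\le m$ and $0\le u<k$, the largest possible $(u+1)$st root key of an optimal full $k$-row satisfies (5).*

*Proof.* We follow the usual argument [16]. Let $f_{i,j}(h)$ be the sum in (3). For $h'<h$, Theorem 3 applied to $F_v$ and to $F_u$ gives

$$f_{i,j}(h)-f_{i,j}(h')\le f_{i,j-m}(h)-f_{i,j-m}(h'),$$

$$f_{i+m,j}(h)-f_{i+m,j}(h')\le f_{i,j}(h)-f_{i,j}(h'),$$

provided that $h$ and $h'$ are candidates for both ranges concerned.

Suppose that $h'=r(i,j)$ is less than $h=r(i,j-m)$. Both are then candidates for both ranges. The first inequality shows that $h$ also minimizes $f_{i,j}$, contrary to the maximality of $r(i,j)$. In the same way, the second inequality excludes $r(i+m,j)<r(i,j)$. $\square$

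## 6. The cost of filling the pages

From now on $m\ge2$ and the weights sum to one. We prove the upper bound of Theorem 2.

*Proof outline.* Any increasing positions with the residues prescribed by (7) can be turned into a packed tree (Lemma 2). We obtain such positions from a given tree by unbiased rounding. Rounding to relative precision $\varepsilon$ costs about $\log_t(1/\varepsilon)$ accesses once, and about $\varepsilon^2$ at each level (Lemma 3). The square is the source of the coefficient $\frac12$. Spare pages allow us to leave the heavy part of the tree alone.

**LEMMA 2.** *Let $0<x_1<\cdots<x_N<1$ be numbers of finite order with $\rho(x_i)\equiv i$. There is a packed tree in which the depth of each $K_i$ is at most the order of $x_i$.*

*Proof.* First let $m$ divide $N$. Put $x_0=0$ and $x_{N+1}=1$; these also satisfy $\rho(x_i)\equiv i$. We construct a full tree by induction on the largest order $d$. If $d=0$, there are no keys.

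Otherwise, consider each pair $x_a<x_b$ that is consecutive among the points of order less than $d$. Put $c=b-a$ and $u=t^{d-1}(x_b-x_a)$. Then $u$ is a positive integer and $c\equiv u$. Also $c\le tu$, since all the points are multiples of $t^{-d}$. There are two cases.

i) If $c\le u$, move $x_{a+e}$ to $x_a+et^{1-d}$ for $0<e<c$.

ii) If $c>u$, then $c=u+zm$ with $1\le z\le u$. Divide the leaves $a,\dots,b-1$ into $u$ consecutive groups, $z$ of size $t$ and the rest of size one. Set aside the $m$ keys inside each group of size $t$. Move the $u-1$ keys separating the groups to $x_a+et^{1-d}$ for $0<e<u$.

The remaining points are increasing and have order less than $d$, and their consecutive differences have residue $1$. The number of remaining keys is a multiple of $m$. By induction they form a full tree that meets the required bounds and has all its leaves at depth less than $d$.

Each set of $m$ keys that was put aside belongs in a different leaf of this tree. Insert it there as a page. Its keys receive depth at most $d$, which was their order.

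If $m$ does not divide $N$, extend the sequence within $(x_N,1)$ until its length is a multiple of $m$. This is possible because the numbers of each residue are dense. Construct the full tree, cut it at leaf $N$ by Lemma 1, and keep the left part. $\square$

**LEMMA 3.** *If some tree on $N\ge1$ keys has cost $C$, then some packed tree has cost at most $C+\frac12\log_tC+\frac{10}3$.*

*Proof.* Note that $C\ge1$, and put $\varepsilon=1/(4\sqrt C)$. Working down the given tree, we assign a random interval to every page and a random point to every key. The root receives $[0,1]$.

Suppose page $v$ has received $[y,y+L]$. Let $d_v$ be the least integer with $mt^{-d_v}\le\varepsilon L/t$. Then

$$d_v<\log_t(1/L)+\log_t(1/\varepsilon)+3.\tag{8}$$

Let $K_i$ be the $e$th key of $v$. The multiples of $t^{-d_v}$ with residue $i$ form a progression with step $mt^{-d_v}$. Obtain $x_i$ by rounding $y+eL/t$ up or down to this progression, independently of the other choices and with mean error zero.

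Each error is at most $\varepsilon L/t$. The points therefore keep their order and lie inside $(y,y+L)$. They divide the interval into pieces, which are given to the sons of $v$.

The length $L'$ of a piece satisfies $L'\ge(1+Z)L/t$, where $Z$ is $t/L$ times the difference of the rounding errors at its ends. (The error at $y$ or $y+L$ is taken as zero.) Conditional on the earlier choices,

$$|Z|\le2\varepsilon\le\tfrac12,\qquad \mathbf EZ=0,\qquad \mathbf EZ^2\le\varepsilon^2,$$

the last because each scaled error has variance at most $\varepsilon^2/4$. Now $-\ln(1+z)\le-z+z^2$ for $|z|\le\frac12$, and $\ln t>1$. Consequently

$$\mathbf E\log_t(1/L')\le\log_t(1/L)+1+\varepsilon^2.$$

For a page $v$ whose keys have depth $\ell$, this and (8) give

$$\mathbf Ed_v\le\ell(1+\varepsilon^2)+\log_t(1/\varepsilon)+2.$$

Apply Lemma 2 to the $x_i$. A key of $v$ gets depth at most $d_v$. Since $d_v$ does not decrease down the tree, (1) gives the same bound for a leaf whose father was $v$. The expected cost is thus at most

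$$C(1+\varepsilon^2)+\log_t(1/\varepsilon)+2=C+\tfrac12\log_tC+\tfrac1{16}+\log_t4+2.$$

For $t\ge3$ the last three terms total less than $10/3$. $\square$

In particular, the tree of Theorem 1 costs at most $C+\frac12\log_tC+\frac{10}3$, where $C$ is the unrestricted optimum.

Let the *weight* $W_v$ of a page $v$ be the total weight of its subtree.

**LEMMA 4.** *In an optimal unrestricted tree, if page $u$ is a descendant of page $v$ at least two levels below it, then $W_u\le W_v/2$.*

*Proof.* It suffices to treat a distance of two. Let the subtrees of $v$ and $u$ be on $\langle a,b\rangle$ and $\langle i,j\rangle$. Rebuild the subtree of $v$ with a new root, holding $K_i$ if $i>a$ and $K_{j+1}$ if $j<b$. These keys fit because $m\ge2$. The subtree of $u$ becomes a son of this root. The other sons, where needed, are the trees on $\langle a,i-1\rangle$ and $\langle j+1,b\rangle$ supplied by Lemma 1.

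Everything in the subtree of $u$ rises one level, and everything else descends at most one. Optimality gives $W_u\le W_v-W_u$. $\square$

*Proof of the upper bound in Theorem 2.* Take an optimal unrestricted tree. Put $\theta=4t/(s+1)$, and call a page *heavy* if its weight exceeds $\theta$.

By Lemma 4, no downward path contains three pages with weights in $(2^e\theta,2^{e+1}\theta]$. The weights of all such pages therefore sum to at most $2$, and there are fewer than $2/(2^e\theta)$ of them. Summing over $e\ge0$, the number $P$ of heavy pages is less than $4/\theta$. Hence $tP\le s$.

Replace each maximal subtree rooted at a page that is not heavy by a packed tree of least cost. Every heavy page, and the root of every replaced subtree, is either the root of the tree or a son of a heavy page. So the new tree has at most $1+tP\le s+1$ unfilled pages. If it has any, it has at most $\lceil N/m\rceil-1$ full ones. In all cases it has at most $\lceil N/m\rceil+s$ pages.

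Let a replaced subtree have $N_v$ keys and weight $W_v\le\theta$. It was optimal, and its keys fit in $1+\lfloor\log_tN_v\rfloor$ levels. Its cost as a separate tree was therefore at most $W_v(1+\log_tN_v)$.

Put $\phi(x)=\frac12\log_t(1+\log_tx)$. This function is increasing and concave for $x\ge1$, and $\phi(1)=0$. Apply Lemma 3 to each replaced subtree of positive weight, after normalizing its weights. By Jensen's inequality, with the unused weight placed at $x=1$, the cost increases by at most

$$\frac{10}3+\sum_vW_v\phi(N_v)\le\frac{10}3+\phi\Big(1+\sum_vW_vN_v\Big)\le\frac{10}3+\phi(1+4tR).$$

Finally, $1+4tR\le t^3R$ and $\phi(t^3R)\le\mu/2+\log_t2$, while $10/3+\log_32<4$. $\square$

When the $p$'s vanish the penalty is at most one, as the bound of [9] would lead one to expect. Indeed, divide the interval of each leaf $j$ of an optimal tree into $t$ equal parts, and select a part whose left end has residue $j$. For $x_i$ take the right end of the part selected for leaf $i-1$ or the left end of the part selected for leaf $i$, whichever has smaller order. By Lemma 2 and (1), no leaf descends more than one level. The unbounded penalty established next is therefore due to the weights on the keys.

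## 7. Failure of a constant bound in the general case

We now prove the lower bound of Theorem 2.

*Proof outline.* We weight keys at many scales, and plot each key's position in a given tree against its position in a complete tree. Keys that lose few levels have coarse positions. Three nearby keys of this kind are therefore either exactly collinear or noticeably far from it. A potential function shows that the second alternative is rare (Lemma 5). Keys of weight zero fix the residues so that at most about half of a run of weighted keys can be collinear. Hence nearly every key that loses few levels is matched by one that loses many (Lemma 6).

Since $D\ge0$, we may assume that the claimed bound is positive. Put

$$\lambda=\log_tR,\quad \kappa=\lceil\log_t(1+\mu)\rceil,\quad n=t^\kappa,\quad H=\lfloor\lambda/\kappa\rfloor-4,\quad \tau=\lfloor\mu\rfloor-7\kappa.$$

The assumption gives $\mu>8\kappa+8$, so $\lambda=t^\mu-1\ge10\kappa+1$. It follows that $H\ge t^\mu/(2\kappa)\ge t^\mu/n$. Thus

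$$0\le\tau\le n-1,\qquad n^6t^\tau\le H,\qquad n^{H+4}\le R.\tag{9}$$

Let $g_0$ be the least integer with $n^{g_0}\ge nm(s+1)$.

*The weights.* Take $n^{g_0+H}-1$ *marked* keys, labeled in order by the multiples $\xi$ of $n^{-g_0-H}$ in $(0,1)$. The *generation* of a marked key is the least $g$ for which $n^g\xi$ is an integer. Generation $g$ is divided into $n^{g-1}$ *windows*, one for each integer $z$ with $0\le z<n^{g-1}$. The window consists of the keys labeled

$$\xi_a=(zn+a)/n^g,\qquad 1\le a\le n-1.$$

Working from left to right, insert fewer than $m$ unmarked keys before each marked key, so that the $a$th key of every window has index congruent to $\lfloor a/2\rfloor$. By (9), the number of keys so far is at most

$$mn^{g_0+H}\le m^2n^{H+2}(s+1)\le N.$$

Append unmarked keys to make it exactly $N$. Give each generation $g$ with $g_0<g\le g_0+H$ total weight $1/H$, shared equally among its keys. All other weights are zero. Probabilities below refer to a key drawn according to these weights.

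There is a tree in which every marked key has its label as its position, and the unmarked keys lie below the marked ones. In it, a key of generation $g$ has depth at most $\kappa g$.

Now let $T$ be any tree with at most $\lceil N/m\rceil+s$ pages. For a key of generation $g$, let $\Delta$ be its depth in $T$ minus $\kappa g$. The cost of $T$ exceeds the optimum by at least $\mathbf E\Delta$, so it suffices to bound this expectation.

*Exceptional windows.* Let $x(\xi)$ be the position in $T$ of the key labeled $\xi$. Within a window of generation $g$, write $y_a=n^gx(\xi_a)$. The order of $y_a$ is at most $\max(0,\Delta)$, where $\Delta$ is that of the $a$th key.

The tree $T$ has fewer than $m(s+1)$ vacant places for keys. Fill them by adding dummy keys and leaves at the right ends of the unfilled pages. This changes no position and makes the tree full.

Call a window *broken* if a dummy key lies between its first and last keys. The windows of one generation span disjoint ranges, and a weighted generation has at least $n^{g_0}$ of them. Hence broken windows have total weight at most $1/n$. In an unbroken window, (7) gives

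$$\rho(y_{a+1}-y_a)=\begin{cases}1,&a\text{ odd},\\0,&a\text{ even}.\end{cases}\tag{10}$$

Call a window *long* if $y_{n-1}-y_1>n^2$. These differences sum to at most $n^g$ over the $n^{g-1}$ windows of generation $g$. So long windows also have total weight at most $1/n$.

Fix an integer $\delta$ with $0\le\delta\le\tau/2$. Call a marked key *shallow* if $\Delta\le\delta$, and *deep* if $\Delta>\tau-\delta$. No key is both.

**DEFINITION 3.** Suppose a window has at least two shallow keys, the first and last being numbered $a$ and $b$. Its *chord* is the affine function $\Lambda$ with $\Lambda(a)=y_a$ and $\Lambda(b)=y_b$. The window is *bent* if it is not long and there is a key $c$, with $a<c<b$, that is not deep and has $y_c\ne\Lambda(c)$.

The next argument is a discrete form of the familiar bound on the local time of a martingale.

**LEMMA 5.** *The bent windows have total weight at most $1/n$.*

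*Proof.* In a bent window, $y_a$, $y_b$ and $y_c$ are multiples of $t^{\delta-\tau}$. So is the nonzero number

$$(b-a)(y_c-\Lambda(c))=(b-a)y_c-(b-c)y_a-(c-a)y_b.$$

Therefore

$$|y_c-\Lambda(c)|\ge t^{\delta-\tau}/n.\tag{11}$$

Moreover, $y_b-y_a$ is a positive multiple of $t^{-\delta}$ not exceeding $n^2$, and $b-a<n$. The slopes of the chords of all bent windows thus belong to one set $B$ of at most $n^3t^\delta$ positive numbers. The slope of a chord is also equal to $(x(\xi_b)-x(\xi_a))/(\xi_b-\xi_a)$.

Put $x(0)=0$ and $x(1)=1$. Let $S$ consist of $0$, $1$ and some labels. For $\beta\in B$, define

$$\Phi_\beta(S)=\sum\max\{0,\ x(\xi')-x(\xi)-\beta(\xi'-\xi)\},$$

where the sum is over consecutive members $\xi<\xi'$ of $S$. Since $x$ is increasing, $0\le\Phi_\beta(S)\le1$. Adding a label to $S$ cannot decrease $\Phi_\beta$.

Starting from $\{0,1\}$, add the labels one generation at a time. In each bent window add $\xi_a,\xi_b,\xi_c$ first, in that order. Let the window have generation $g$ and chord slope $\beta$. Just before $\xi_c$ is added, $\xi_a$ and $\xi_b$ are consecutive in $S$ and contribute zero to $\Phi_\beta$. Afterwards the two new terms together contribute exactly $n^{-g}|y_c-\Lambda(c)|$.

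Let $f_g$ be the fraction of the windows of generation $g$ that are bent. The sum of all the $\Phi_\beta$ can increase by at most $|B|$, so (11) gives

$$\sum_gf_g\,n^{g-1}\cdot n^{-g-1}t^{\delta-\tau}\le n^3t^\delta.$$

By (9), $\sum_gf_g\le n^5t^\tau\le H/n$. Each generation has weight at most $1/H$, and the lemma follows. $\square$

**LEMMA 6.** *In a window that is not broken, long or bent, the shallow keys outnumber the deep keys by at most two.*

*Proof.* We may assume that there are at least two shallow keys. Let $a$, $b$ and $\Lambda$ be as in Definition 3.

If two adjacent keys $c$ and $c+1$ both lie on the chord, then $y_{c+1}-y_c$ equals its slope. By (10), and since $m\ge2$, this cannot happen both for an odd $c$ and for an even $c$. Choose a parity for which it does not happen.

The pairs $\{c,c+1\}\subseteq[a,b]$ with $c$ of that parity are disjoint, and they cover all but at most two of $a,\dots,b$. Each pair contains a key off the chord. That key is deep, because the window is neither long nor bent. So each pair contains at least as many deep keys as shallow ones. All the shallow keys lie in $[a,b]$, which proves the lemma. $\square$

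*Proof of the lower bound in Theorem 2.* The three kinds of exceptional windows have total weight at most $3/n$. Every window has $n-1$ equally weighted keys, and $n\ge3$. Lemma 6 therefore gives

$$\Pr(\Delta\le\delta)\le\Pr(\Delta>\tau-\delta)+\frac2{n-1}+\frac3n\le\Pr(\Delta>\tau-\delta)+\frac6n.$$

Thus

$$\Pr(\Delta>\delta)+\Pr(\Delta>\tau-\delta)\ge1-6/n.$$

By symmetry this holds for every integer $\delta$ from $0$ to $\tau$. Summing, and using $\tau+1\le n$, we obtain

$$\mathbf E\max(0,\Delta)\ge\sum_{\delta=0}^\tau\Pr(\Delta>\delta)\ge\frac{\tau+1}2-3.$$

It remains to account for keys with negative $\Delta$. For $e\ge1$, fewer than $t^{\kappa g-e}$ keys can have depth at most $\kappa g-e$. Generation $g$ has at least $\frac23t^{\kappa g}$ keys. Hence $\Pr(\Delta\le-e)\le\frac32t^{-e}$, and summing over $e$ gives $\mathbf E\max(0,-\Delta)\le\frac34$. Altogether,

$$\mathbf E\Delta\ge\frac{\tau+1}2-\frac{15}4\ge\frac\mu2-\frac{7\kappa}2-\frac{15}4\ge\frac\mu2-4\log_t(1+\mu)-8.\qquad\square$$

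## 8. Conclusion

Both results come from the congruence (7), which ties the position of a key in a full tree to its index. It allows two optimal full trees to be cut and rejoined, so that Knuth's theorem appears as the case $m=1$ of a theorem about full pages. It also prevents keys from taking the positions that their weights call for, and this produces the penalty of Theorem 2. The two kinds of weights play opposite roles: the $q$'s destroy monotonicity when pages may be unfilled, while the $p$'s make it costly to fill them.

When $m$ does not divide $N$, a tree with fewest pages may spread its vacancies over several pages. Theorem 2 covers such trees, but Theorem 1 optimizes only over those with one unfilled page. We do not know whether the larger class also admits a quadratic algorithm.
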